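# Worst-Case Cyclic Causal Discovery Under Gaussian Confounders Needs Large Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

Feedback loops and unmeasured confounders are common in the systems studied by causal discovery. Recent likelihood-based methods handle both, but their guarantees stop at an equivalence class of graphs. Single-node interventions remove this ambiguity in linear models, and simulations suggest that they also do so in nonlinear ones. We show that in the worst case they do not. We consider smooth contractive structural equations with jointly Gaussian noise, where each mechanism is strictly increasing, though not necessarily additive, in its noise. For every $k$, we construct two such models on $2(k+1)(k+2)$ nodes that have different graphs and identical distributions under every hard intervention on at most $k$ nodes. We deduce that if $K$ experiments, fixed in advance, identify every graph on $d\ge18$ nodes, then one of them targets at least $d-3\sqrt d\,\ln(Kd)$ nodes. For polynomial $K$, this matches the upper bound $d-1$ to first order. The bounds persist for faithful models with arbitrarily small contraction constants and noise correlations.

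## 1 Introduction

Interventions are the most direct way to learn which variables cause which. Their cost depends on how many experiments are run and on how many variables each one must control. A genetic screen can perturb thousands of genes one at a time, but it cannot perturb most of them in the same cell. It is therefore important to know when small experiments determine the causal graph.

For several model classes they do. Hyttinen et al. [3] showed that single-node interventions identify linear models with cycles and confounders. Saengkyongam and Silva [4] showed that they identify joint effects in nonlinear acyclic models with additive Gaussian noise and a known order. Differentiable methods have since been developed for nonlinear cyclic models without confounders [6] and for linear cyclic models with confounders [7].

Sethuraman and Fekri [1] introduced DCCD-CONF, which allows nonlinearity, cycles and confounders together, with confounding represented by correlated Gaussian noise. Their Theorem 2 states that penalized likelihood recovers the graph up to interventional Markov equivalence. They observe exact recovery from single-node interventions in simulations, and they leave open which conditions on the targets are necessary for it.

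Existing lower bounds do not answer this question. Mokhtarian et al. [8] and Xu and Zhang [9] prove that cycles force large experiments when graphs are compared through their separation statements. A likelihood uses more information, and linear models on the same graphs are identified by single-node experiments. The closest earlier result is due to Eberhardt [10], who showed that discrete models with latent confounders can agree in distribution unless many variables are intervened on at once. Those examples are acyclic, and in the class studied here acyclic models are identified by single-node experiments (Proposition 6). Mazaheri et al. [11] give sufficient intervention sizes under a faithfulness condition on intervention effects.

Our construction uses two known ideas. Measure-preserving maps are the standard source of non-identifiability in nonlinear ICA [12], and they have been applied to causal representation learning through flows of vector fields [13] and flat regions of a density [14]. The fact that small principal minors do not see long cycles is familiar from determinantal point processes [15]. What we add is a mechanism that cancels the variation of the Gaussian density exactly, for exponentially many experiments at once.

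**Contributions.** We work with smooth, contractive, possibly non-additive mechanisms and Gaussian noise.

- We construct two faithful models on $O(k^2)$ nodes that have different graphs and agree under all interventions on at most $k$ nodes. Exact recovery therefore needs about $\sqrt{d/2}$ simultaneous targets in the worst case, however many experiments are run.
- We show that an identifying family of $e^{o(\sqrt d)}$ experiments, fixed in advance, needs $(1-o(1))d$ simultaneous targets. This is asymptotically tight.
- We show that, below these thresholds, there is a faithful model whose graph does not maximize the score of [1] for any positive penalty.

**Organization.** Section 2 defines the model class. Section 3 presents the construction and the lower bounds. Section 4 gives examples and relates them to stacked implicit flows. Section 5 discusses limitations. Complete proofs not given in the main text are in the appendices.

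## 2 Problem Setup

### 2.1 Structural Equations for Cyclic Causal Graphs

Let $V=[d]$. Following [1], we consider equations

$$X_i=F_i(X_{-i},Z_i),\qquad Z\sim\mathcal N(0,\Sigma),\qquad \Sigma\succ0. \tag{1}$$

We specify them through the *forward map* $T:x\mapsto z$. Its inverse $S$ is the *reverse map*. For $G:\mathbb R^d\to\mathbb R^d$, put $\|G\|_*^2=\sum_i\sup_x|\nabla G_i(x)|^2$. This quantity bounds the squared Lipschitz constant of $G$.

**Definition 1.** For $0<\varepsilon<1/2$, an *$\varepsilon$-model* is a pair $(T,\Sigma)$ with $T\in C^\infty$ and $\|T-\mathrm{id}\|_*\le\varepsilon$. Its mechanism $F_i(x_{-i},z_i)$ is the unique solution $x_i$ of $T_i(x)=z_i$. Its graph contains $j\to i$ if $j\ne i$ and $\partial_jT_i\not\equiv0$. It contains $i\leftrightarrow j$ if $j\ne i$ and $\Sigma_{ij}\neq0$.

Since $\partial_iT_i\ge1-\varepsilon$, each $F_i$ is smooth and strictly increasing in $z_i$. The mechanisms are thus bijective in the sense of [5]. By implicit differentiation, $F(\cdot,z)$ is a contraction with constant $\varepsilon/(1-\varepsilon)$. Hence (1) has no self-loops and has a unique solution under every hard intervention, so it is a simple structural causal model [2].

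### 2.2 Interventions

An experiment fixes the nodes of a set $I\subseteq V$ and leaves $U=V\setminus I$ free. Let $\varphi$ and $\varphi_U$ be the densities of $Z$ and $Z_U$. The density of $X_U$ under $\mathrm{do}(X_I=x_I)$ is

$$p_I(x)=\varphi_U\big(T_U(x)\big)\,\det DT(x)_{UU}. \tag{2}$$

Two models *agree on $I$* if their functions $p_I$ coincide on $\mathbb R^d$. They then produce the same data for every choice of assigned values.

A family $\mathcal I$ of experiments always contains $\emptyset$. It is *identifying* if any two $\varepsilon$-models that agree on all its members have the same graph. The family consisting of $\emptyset$ and the $d$ sets $V\setminus\{i\}$ is identifying. Indeed, the distribution function of $X_i$ under $\mathrm{do}(X_{-i}=x_{-i})$ reveals $T_i/\sqrt{\Sigma_{ii}}$, and observation then reveals the noise correlations.

The faithfulness assumption of [1] concerns a joint law of system and context variables [16]. Draw $I\in\mathcal I$ with positive probabilities $\pi_I$, and assign independent $\mathcal N(0,\nu)$ values to its nodes. For each nonempty $J\in\mathcal I$, the context variable $C_J$ equals $X_J$ if $I=J$ and is a null symbol otherwise. The model is *faithful* if $\sigma$-connection in the graph augmented by the context variables implies conditional dependence in this law.

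## 3 Delay Lines: Hiding an Edge from Small Interventions

In this section we describe the mechanism behind our examples, state the main theorem, and derive its consequences for experiment design.

### 3.1 Modeling the Causal Mechanism

Composing $S$ with a map that preserves the law of $Z$ leaves the observational distribution unchanged. Interventions normally expose such a change, because (Lemma A.1)

$$\frac{p_I(x)}{p_\emptyset(x)}=\rho_I(T(x)),\qquad \rho_I(z):=\frac{\varphi_U(z_U)}{\varphi(z)}\,\det DS(z)_{II}. \tag{3}$$

We design $S$ so that the determinant cancels the variation of the Gaussian ratio along a direction in which the noise can be moved.

Fix $k\ge1$. A *gadget* has $k^2+3k+1$ nodes of two kinds.

- The *chain* consists of nodes $1,\dots,2k+1$. Its *head* is $\{1,\dots,k+1\}$, its *tail* is $\{k+2,\dots,2k+1\}$, and node $2k+1$ is the *terminal*. The chain noise is a Gaussian random walk with $\operatorname{Var}Z_j=v_j=\varepsilon^{-2(j-1)}$. Its correlations are $\varepsilon^{|i-j|}$.
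- There are $k+1$ *delay lines*, indexed by $l\in\{1,\dots,k,*\}$. Line $l$ consists of the *relays* $(l,1),\dots,(l,k)$. Relay noises are standard normal, and are independent of each other and of the chain.

Let $\psi(t)=\int_0^te^{-y^2/2}\,dy$. Put $u_{l,j}=\psi(z_{l,j})$, $u_l=u_{l,k}$ and $\xi_j=z_j-z_{j+1}$. Define the signals

$$q_l=\frac{z_1^2}{2v_1}-\frac{z_{l+1}^2}{2v_{l+1}}\quad(1\le l\le k),\qquad q_*=\sum_{l=1}^k(e^{-u_l}-1)\,\xi_l .$$

Near the origin, the reverse map of the gadget is

$$
\begin{aligned}
S_1&=z_1-z_{k+2}+q_*-u_*, & S_j&=z_j-z_{j-1} &&(2\le j\le k+1),\\
S_{2k+1}&=z_{2k+1}, & S_j&=z_j-z_{j+1} &&(k+2\le j\le 2k),\\
S_{l,1}&=u_{l,1}-q_l, & S_{l,j}&=u_{l,j}-u_{l,j-1} &&(2\le j\le k).
\end{aligned}\tag{4}
$$

The *keys* of the gadget are the head, the tail together with node $1$, and each line together with node $1$. There are $k+3$ keys, each of size $k+1$.

We use two gadgets with independent noise and mark the second with bars. The remaining nodes form a set $W$ of *spare* nodes, which includes two nodes $a$ and $b$. Spare nodes have independent standard normal noise and $S_w=z_w$.

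### 3.2 Indistinguishable Models

**Theorem 2.** *Let $k\ge1$, $d\ge2(k+1)(k+2)$ and $0<\varepsilon<1/2$. There are two $\varepsilon$-models on $d$ nodes, and $2k+6$ node sets of size $k+1$ called keys, with the following properties.*

*(a) The models agree on every $I$ that contains no key. In particular, they agree whenever $|I|\le k$.*

*(b) They share the same $\Sigma$, whose correlations are at most $\varepsilon$. Their graphs $\mathcal G\subset\mathcal G'$ differ in exactly one directed edge.*

*(c) There is $\nu>0$ such that, for every family $\mathcal I$ and almost every $\pi$, both models are faithful.*

By (a), an adaptive procedure limited to $k$ targets per experiment cannot separate the models at any sample size. By (c), the obstruction survives the faithfulness assumption of [1]. The stability and finite-entropy assumptions of [1] hold for every $\varepsilon$-model, since the determinant in (2) is bounded away from zero and infinity.

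*Proof (Sketch).* Shift all the noises of a chain by a common amount, and move the relays so that every coordinate of $S$ except the terminal stays fixed. With two gadgets, these motions fill out surfaces, and a suitable flow along the surfaces preserves the Gaussian law. The second model runs this flow for a time that depends on node $a$.

Suppose an experiment contains chain nodes $1,\dots,l$ but not $l+1$. The Gaussian ratio in (3) then contributes $e^{q_l}$. If the experiment contains no key, the determinant contributes $e^{-u_l}$. Line $l$ holds $u_l-q_l$ fixed along the flow, so the two models agree. Faithfulness is obtained by making both models equal to one generic linear model on a large ball. Appendix A gives the complete proof. ∎

### 3.3 Experiment Design and the Score Function

A large experiment may still miss every key. Placing the keys at random gives a trade-off between the number and the size of experiments.

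**Theorem 3.** *Let $d\ge18$, $0<\varepsilon<1/2$ and $r=\lfloor\sqrt{d/2}\rfloor-1$. Every identifying family $\mathcal I$ satisfies*

$$\sum_{I\in\mathcal I}\binom{|I|}{r}\ \ge\ \frac1{2r+4}\binom dr. \tag{5}$$

*If $\mathcal I$ has $K$ members and the largest has $m$ targets, then*

$$m\ge r,\qquad K\ge\frac{(d/m)^r}{2r+4},\qquad m\ge d-3\sqrt d\,\ln(Kd).$$

*Whenever (5) fails, a relabeling of the two models of Theorem 2 agrees on all of $\mathcal I$.*

*Proof.* Apply Theorem 2 with $k=r-1\ge1$. This is allowed because $2r(r+1)\le d$. Relabel the nodes by a uniform random permutation, so that each of the $2r+4$ keys becomes a uniform $r$-subset. The expected number of pairs consisting of a key and a member of $\mathcal I$ that contains it is

$$(2r+4)\sum_{I\in\mathcal I}\binom{|I|}r\Big/\binom dr.$$

If (5) fails, this number is below one. Some labeling then has no such pair, and the two models agree on all of $\mathcal I$.

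Inequality (5) forces $m\ge r$. Together with $\binom mr/\binom dr\le(m/d)^r$, it gives the bound on $K$. Since $2r+4\le d$, we obtain $m/d\ge(Kd)^{-1/r}\ge1-\ln(Kd)/r$. Finally, $d<2(r+2)^2\le8r^2$, so $d/r<3\sqrt d$. ∎

For example, experiments that control at most half of the nodes must number $2^{\Omega(\sqrt d)}$. With $d+1$ experiments, the optimal size lies between $d-O(\sqrt d\log d)$ and $d-1$.

The population score of [1] assigns to a graph the best expected log-likelihood of a compatible model, summed over $\mathcal I$, minus $\lambda$ times the number of edges.

**Corollary 4.** *Suppose $\mathcal I$ violates (5), and the score is optimized over $\varepsilon$-models. Then there is a ground truth, faithful as in Theorem 2(c), whose graph does not maximize the score for any $\lambda>0$.*

*Proof.* Take the model with graph $\mathcal G'$ as the ground truth. Both graphs reproduce the data distributions, so both attain the largest possible expected log-likelihood. The score of $\mathcal G$ is therefore higher by $\lambda$. ∎

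Our two graphs are strongly connected and have the same $\sigma$-separations. The corollary thus does not contradict Theorem 2 of [1]. It shows that equivalence cannot be strengthened to equality in that theorem unless (5) holds.

## 4 Examples

**The smallest instance.** For $k=1$ there are twelve nodes. Call the two relays of the first gadget $4$ and $5$. Near the origin, (4) reads

$$x_1=z_1-z_3+q_*-\psi(z_5),\quad x_2=z_2-z_1,\quad x_3=z_3,\quad x_4=\psi(z_4)-q_1,\quad x_5=\psi(z_5)-q_*,$$

with $q_*=(e^{-\psi(z_4)}-1)(z_1-z_2)$. Write $\phi_v$ for the $\mathcal N(0,v)$ density. By (3),

$$\frac{p_{\{1\}}}{p_\emptyset}=\frac{\phi_{v_2}(z_2)}{\phi_1(z_1)\,\phi_{v_2-1}(z_2-z_1)}\,e^{-\psi(z_4)}=\frac{e^{-x_4}}{\sqrt{v_2}\,\phi_{v_2-1}(x_2)}.$$

The second model changes only the terminal coordinates of $S$, so the same formula holds for it.

**Stacked implicit flows.** With the identity noise transformation, one block of DCCD-CONF is a map $\mathrm{id}+g$, where $g$ is contractive and $\partial_ig_i\equiv0$. The authors of [1] propose stacking blocks to obtain non-additive noise. Three blocks already contain our examples. The proof uses the uncomputation device of reversible computing [17].

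**Proposition 5.** *If $(T,\Sigma)$ is an $\varepsilon$-model with $\varepsilon\le1/9$, then $(x,y)\mapsto(T(x),y)$ on $\mathbb R^{2d}$ is a composition of three blocks.*

*Proof.* Put $G=T-\mathrm{id}$ and apply, in order,

$$(x,y)\mapsto\big(x-\tfrac y3,\ y+3G(x)\big),\qquad (x,y)\mapsto\big(x+\tfrac y3,\ y\big),\qquad (x,y)\mapsto\big(x,\ y-3G(S(x))\big).$$

The first two maps give $(T(x),y+3G(x))$, and the third restores $y$. Each displacement has a Jacobian with zero diagonal and has Lipschitz constant at most $3/8$. ∎

Adding isolated nodes preserves Theorem 2(a). Hence (5) also holds for three-block stacks whenever $r\ge2$ and $4r(r+1)\le d$. Here the graph is that of the composite map, and each block may use any mask with zero diagonal.

**Acyclic models.** Feedback is essential to the lower bounds. The next statement adapts the argument of [4] to our class and is proved in Appendix B.

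**Proposition 6.** *Two $\varepsilon$-models without directed cycles that agree on $\emptyset$ and on every singleton have the same graph.*

## 5 Discussion

We showed that Gaussian noise, smoothness, contractivity and faithfulness together do not make small interventions sufficient for exact recovery. With polynomially many experiments fixed in advance, almost all nodes must be controlled at once. One node at a time suffices for linear models and for acyclic models.

These are worst-case results, and they are compatible with good performance on typical instances. Our examples rely on exact cancellations and have very unequal noise variances. The faithful pair differs only far in the tail, although the pair in Appendix A.2 can be made to differ near the origin. The noise enters non-additively, and we prove no lower bound for a single DCCD-CONF block. For adaptive designs, or for unrestricted numbers of experiments, we only place the optimal size between $\lfloor\sqrt{d/2}\rfloor-1$ and $d-1$. The single-block case and this gap remain open.

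# Appendices

Appendix A proves Theorem 2, and Appendix B proves Proposition 6.

## A Theory

### A.1 Preliminaries

We use (2) to define $p_I$ for any diffeomorphism $T$ with positive Jacobian determinant. Empty determinants equal one.

**Lemma A.1.** *Identity (3) holds.*

*Proof.* Let $z=T(x)$, so that $DS(z)=DT(x)^{-1}$. Jacobi's identity for complementary minors gives $\det DT(x)_{UU}=\det DT(x)\cdot\det DS(z)_{II}$. Substitute this into (2) and divide by $p_\emptyset(x)=\varphi(z)\det DT(x)$. ∎

Let $P$ be the set of head nodes and relays of both gadgets, and let $N$ be the set of the two terminals. Write $S^\circ$ for the map given by (4) on both gadgets and by the identity on $W$. Telescoping in (4) gives

$$\sum_{j=1}^kS^\circ_{l,j}=u_l-q_l,\qquad S^\circ_1=z_1-z_{k+2}-\sum_{j=1}^kS^\circ_{*,j}. \tag{6}$$

Hence $\xi_{k+1}=\sum_{j=1}^{k+1}S^\circ_j+\sum_{j=1}^kS^\circ_{*,j}$. Every other increment $\xi_j$ is, up to sign, a nonterminal coordinate of $S^\circ$. We conclude:

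$$\text{all } \xi_j,\ \text{all } u_l-q_l,\ \text{their barred versions, and } z_W \text{ are functions of } S^\circ_{-N}(z). \tag{7}$$

### A.2 The Two Reverse Maps

**The first map.** We can write $S^\circ(z)=Mz+E(z_P)$, with $E$ smooth, $E(0)=0$ and $DE(0)=0$. Order the nodes as follows: spare nodes, each line in increasing order, each tail in decreasing order, and each head in increasing order. The signals have no linear part, so $M$ is unit lower triangular in this order.

Let $\chi\in C_c^\infty(\mathbb R^P)$ equal one on the unit ball, and set

$$S(z)=Mz+\chi(z_P/\delta)\,E(z_P).$$

On the support of the cutoff, $E=O(\delta^2)$ and $DE=O(\delta)$. Therefore $\sup\|DS-M\|=O(\delta)$. For small $\delta$, the map $M^{-1}S-\mathrm{id}$ is a contraction, so $S$ is a diffeomorphism of $\mathbb R^d$ with positive Jacobian determinant. It equals $S^\circ$ whenever $z_P$ lies in $B=\{|z_P|<\delta\}$.

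**The flow.** Consider the following functions of $z_P$:

$$s=(z_1,z_{\bar1}),\qquad y=(S^\circ_i)_{i\in P\setminus\{1,\bar1\}}.$$

Their Jacobian at the origin is unit triangular. For small $\delta$, they are therefore coordinates on $B$. Let $\mu(s,y)>0$ be the density of $Z_P$ in these coordinates. Choose a smooth function $H(s,y)$, compactly supported in the chart, with $\partial_{s_2}H(0)\ne0$. Consider the vector field

$$\dot s_1=\mu^{-1}\partial_{s_2}H,\qquad \dot s_2=-\mu^{-1}\partial_{s_1}H,\qquad \dot y=0.$$

It has compact support $B_0\subset B$, and we extend it by zero. Its product with $\mu$ is divergence free, so its flow preserves the law of $Z_P$. The flow also maps $B$ onto itself.

Since $y$ is fixed, the flow shifts all head coordinates of the first gadget by a common amount $\eta(t,z_P)$, and those of the second by $\bar\eta(t,z_P)$. Extend it to a flow $\Psi_t$ on $\mathbb R^d$ by shifting each tail by the same amount as its head and fixing $z_W$. Then $\Psi_t$ fixes every increment.

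The vector $Z_P$, the increments $\xi_{k+1},\dots,\xi_{2k}$ of both chains, and $Z_W$ are independent and determine $Z$. Hence $\Psi_t$ preserves the conditional law of $Z$ given $Z_W$.

**The second map.** Let $h$ be smooth and supported in $[-1,1]$, with $h(0)=1$. For $c\in\mathbb R$ and small $\tau>0$, define

$$\vartheta(z_W)=\tau\,h(z_a)\,h(z_b-c),\qquad \Psi(z)=\Psi_{\vartheta(z_W)}(z),\qquad S'=S\circ\Psi.$$

The map $\Psi$ preserves the law of $Z$, and its inverse is $z\mapsto\Psi_{-\vartheta(z_W)}(z)$. The displacement $\Psi_t(z)-z$ is a smooth function of $(t,z_P)$ that vanishes at $t=0$ and outside $B_0$. For fixed $\delta$ and $H$, it follows that $\sup\|D\Psi-\mathrm{Id}\|=O(\tau)$, uniformly in $c$.

The flow fixes $y$, $z_W$ and the increments. By (6) it also fixes $S_1$ and $S_{\bar1}$. Thus

$$S'_i=S_i\quad(i\notin N),\qquad S'_{2k+1}=z_{2k+1}+\eta\big(\vartheta(z_W),z_P\big), \tag{8}$$

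and likewise for the other terminal. Let $T=S^{-1}$ and $T'=(S')^{-1}=\Psi^{-1}\circ T$. Primes denote quantities of the second model.

### A.3 Agreement Under Interventions

Fix a set $I$ that contains no key. Let $l\ge0$ be the largest integer with $\{1,\dots,l\}\subseteq I$, and define $\bar l$ in the same way for the second gadget. The heads are keys, so $l,\bar l\le k$. Put $u_0=q_0=0$ in both gadgets.

**Lemma A.2.** *If $z_P\in B$, then*

$$\det DS(z)_{II}=\det DS'(z)_{II}=e^{-u_l-\bar u_{\bar l}}\prod_{\text{relays } i\in I}e^{-z_i^2/2}.$$

*Proof.* Draw an arc $j\to i$, for $j\neq i$, if $S_i$ or $S'_i$ depends on $z_j$ in this region. This auxiliary digraph is not the causal graph. By (4) and (8), the possible in-neighbors are as follows, where $l'$ indexes a line.

| Node | Possible in-neighbors |
|---|---|
| spare node | none |
| $1$ | head nodes, last relays of the lines, $k+2$ |
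| head node $j\ge2$ | $j-1$ |
| tail node $j\le2k$ | $j+1$ |
| terminal | $P\cup W$ |
| $(l',1)$ with $l'\le k$ | head nodes |
| $(*,1)$ | head nodes, last relays of lines $1,\dots,k$ |
| $(l',j)$ with $j\ge2$ | $(l',j-1)$ |

Only arcs into terminals can come from outside a gadget.

Suppose a directed cycle meets a tail. Traced backward, it runs through the tail to the terminal. Traced forward, it runs to $k+2$ and then to $1$. It therefore contains a key.

Suppose a cycle avoids the tails and meets a line. It must enter at the first relay and leave at the last. It then goes either to node $1$ or through line $*$ to node $1$. Again it contains a key.

Every cycle inside $I$ therefore lies in a head, and has the form $1\to2\to\dots\to j\to1$ or its barred version. After a permutation, both matrices are block triangular. Their diagonal blocks are $\{1,\dots,l\}$, its barred counterpart, and singletons. A singleton contributes $\psi'(z_i)=e^{-z_i^2/2}$ if it is a relay, and $1$ otherwise.

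By (8), the two matrices have the same head blocks. For $l\ge1$, replace the first column of the block by the sum of its columns. This amounts to applying $\partial=\partial_1+\dots+\partial_l$. We have $\partial S_j=0$ for $2\le j\le l$, and $\partial\xi_j=\mathbf 1\{j=l\}$. Hence

$$\partial S_1=1+(e^{-u_l}-1)=e^{-u_l}.$$

The minor on $\{2,\dots,l\}$ is unit triangular, so the block has determinant $e^{-u_l}$. ∎

**Lemma A.3.** *$p_I=p'_I$ on $\mathbb R^d$.*

*Proof.* Since $\Psi$ preserves the law of $Z$, the continuous densities $p_\emptyset$ and $p'_\emptyset$ coincide. Fix $x$, and let $z=T(x)$ and $z'=T'(x)$. If $z_P\notin B_0$, then $T=T'$ near $x$, and (2) gives the claim. Otherwise $z_P$ and $z'_P$ both lie in $B$.

We compute the Gaussian ratio in (3). The density of the first chain is $\phi_{v_1}(z_1)$ times a function of its increments. Its first free node is $l+1$. The marginal density of its free nodes is therefore $\phi_{v_{l+1}}(z_{l+1})$ times a function of the increments. The ratio of the two densities is $e^{q_l}$ times a function of the increments. The second chain is treated in the same way.

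Each relay or spare node $i\in I$ contributes $\sqrt{2\pi}\,e^{z_i^2/2}$. For relays, Lemma A.2 cancels the exponential. Thus, throughout the region $z_P\in B$,

$$\rho_I=\rho'_I=e^{q_l-u_l}\,e^{\bar q_{\bar l}-\bar u_{\bar l}}\,g_I(\xi,\bar\xi,z_W)$$

for some function $g_I$. By (7), this is a function of $S_{-N}$. By (8),

$$S_{-N}(z')=S'_{-N}(z')=x_{-N}=S_{-N}(z).$$

Hence $\rho'_I(z')=\rho_I(z)$, and Lemma A.1 completes the proof. ∎

We now rescale the variables to obtain contractive models.

**Lemma A.4.** *For every $\gamma\in(0,1/2)$ there is a $\gamma$-model $(T,\Sigma)$ with $T(0)=0$, with $\partial_aT_1\equiv0$, and with the noise correlations of Section 3.1, for which the following holds. For every $R>0$, there is a $\gamma$-model $(T',\Sigma)$ such that:*

1. *the models agree on every set that contains no key;*
2. *$T'=T$ on $\{|x_b|<3R\}$;*
3. *$\partial_aT'_1\not\equiv0$.*

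*Proof.* Let $\Lambda=\operatorname{diag}(\kappa,\kappa^2,\dots,\kappa^d)$ in the order that makes $M$ triangular. As $\kappa\to0$, we have $\Lambda M^{-1}\Lambda^{-1}\to\mathrm{Id}$. Moreover, uniformly in $x$ and $c$,

$$DT=M^{-1}+O(\delta),\qquad DT'=DT+O_\delta(\tau).$$

Choose $\kappa$, then $\delta$, then $\tau$ sufficiently small. Then $\Lambda T\Lambda^{-1}$ and $\Lambda T'\Lambda^{-1}$ are $\gamma$-models with covariance $\Lambda\Sigma\Lambda$. This change of units preserves agreement, graphs and correlations. Property 1 follows from Lemma A.3.

For the remaining claims we work in the original units. We have $T(0)=0$ and $T_W(x)=x_W$, and the gadget coordinates of $T$ do not depend on $x_W$. Also $T'=T$ unless $|x_b-c|<1$. Taking $c$ large gives property 2.

Finally, let $x_b=c$, and let all coordinates other than $x_a$ and $x_b$ vanish. Then $T'_1(x)=\eta(-\tau h(x_a),0)$. This is zero at $x_a=1$. It is nonzero at $x_a=0$ for small $\tau$, because $\dot s_1\ne0$ at the origin. This gives property 3. ∎

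### A.4 Faithfulness

Let $\Sigma$ be as in Lemma A.4, and put $\Omega=\Sigma^{-1}$. Write $P_I(x)=p_I(x)\prod_{i\in I}\phi_\nu(x_i)$ for the joint density in experiment $I$, and use the same symbol for its marginals. For distinct $i,j\notin C$ and nonempty $I$, consider the identities

$$P_\emptyset(x_i,x_j,x_C)\,P_\emptyset(x_C)=P_\emptyset(x_i,x_C)\,P_\emptyset(x_j,x_C), \tag{9}$$

$$P_I(x_i,x_C)\,P_\emptyset(x_C)=P_\emptyset(x_i,x_C)\,P_I(x_C). \tag{10}$$

Identity (10) is considered for every $C$ and every $i\notin C$. We call a model *dependent* if each of these finitely many identities fails on a set of positive measure.

**Lemma A.5.** *There are matrices $A$ arbitrarily close to $\mathrm{Id}$, with $A_{1a}=0$ and all other entries nonzero, such that the linear model $(x\mapsto Ax,\Sigma)$ is dependent for all large $\nu$.*

*Proof.* Put $\Theta=A^\top\Omega A$. We claim that, for generic $A$ in the linear space $\{A_{1a}=0\}$ and every nonempty $L\subseteq V$, all entries of

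$$(\Theta_{LL})^{-1}\qquad\text{and}\qquad\Omega A_{\cdot L}(\Theta_{LL})^{-1}$$

are nonzero. These entries are rational functions of $A$, so it suffices to give one witness for each.

Only column $a$ is constrained. The Gram matrix $\Theta_{LL}$ can therefore be any positive definite matrix, which handles the first family.

For entry $(j,i)$ of the second family, choose column $i$ so that $(\Omega A_{\cdot i})_j\ne0$. This is possible even for $i=a$, because every row of $\Omega$ has a nonzero entry outside column $1$. For row $1$, this entry is $\Omega_{12}$. Choose the other columns indexed by $L$ to be linearly independent and $\Omega$-orthogonal to column $i$. That hyperplane contains a nonzero vector with first entry zero, so the constraint on column $a$ can be met. The entry then equals $(\Omega A_{\cdot i})_j/\Theta_{ii}\ne0$. This proves the claim.

Fix a generic $A$ near $\mathrm{Id}$, and let $L=V\setminus C$. The observational conditional covariance given $X_C$ is $(\Theta_{LL})^{-1}$, so (9) fails.

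In experiment $I$, the precision matrix of $X$ is

$$\Theta^I=\Theta-A^\top\Omega_{\cdot I}(\Omega_{II})^{-1}\Omega_{I\cdot}A+\nu^{-1}\Pi_I,$$

where $\Pi_I$ is the coordinate projection onto $I$. The reciprocal of $\operatorname{Var}(X_i\mid X_C)$ is the minimum of the precision form over vectors with $x_i=1$ and $x_C=0$. For $\Theta$, the minimizer $x^*$ is proportional to column $i$ of $(\Theta_{LL})^{-1}$, padded with zeros. By the claim, every entry of $\Omega Ax^*$ is nonzero. Hence $x^{*\top}\Theta^Ix^*<x^{*\top}\Theta x^*$ for large $\nu$. The two conditional variances differ, so (10) fails. ∎

**Lemma A.6.** *A dependent $\varepsilon$-model is faithful for every family $\mathcal I$ and almost every $\pi$.*

*Proof.* We show that no two distinct system or context variables are conditionally independent given any set of the others. This implies faithfulness to any graph.

Let the conditioning set consist of $X_C$ and the contexts indexed by $\mathcal J$. Restrict to the event, of positive probability, that these contexts are all null. There are three cases.

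- Two further contexts are each non-null with positive conditional probability, since all densities are positive. They are never non-null together, so they are dependent.
- Independence of $X_i$ and $X_j$ would imply (9) with $P_\emptyset$ replaced by $\sum_{J\notin\mathcal J}\pi_JP_J$.
- Independence of $X_i$ and $C_I$ would imply (10) with $P_\emptyset$ replaced by $\sum_{J\notin\mathcal J\cup\{I\}}\pi_JP_J$.

In the last two cases, the difference between the two sides is a polynomial in $\pi$ for each $x$. On a set of $x$ of positive measure, this polynomial is nonzero at the vertex $\pi_\emptyset=1$. By Fubini's theorem, the identity fails for almost every $\pi$. There are finitely many identities, which proves the lemma. ∎

### A.5 Proof of Theorem 2

The two gadgets and the nodes $a,b$ use $2(k^2+3k+1)+2=2(k+1)(k+2)$ nodes. They have $2k+6$ keys in total.

Let $\gamma>0$ be small, and take $(T,\Sigma)$ from Lemma A.4. Take $A$ and $\nu$ from Lemma A.5, with $\|A-\mathrm{Id}\|_F\le\gamma$. For $R>0$, take the corresponding $T'$ from Lemma A.4.

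Let $\beta:\mathbb R\to[0,1]$ be smooth, equal to one on $[0,1]$ and zero on $[4,\infty)$. Put $\beta_1(x)=\beta(|x_{-a}|^2/R^2)$, and $\beta_i(x)=\beta(|x|^2/R^2)$ for $i\ne1$. Define

$$f(x)=Ax-T(x),\qquad \Gamma_i=\beta_if_i,\qquad \widetilde T=T+\Gamma,\qquad \widetilde T'=T'+\Gamma.$$

**Contractivity.** We have $f(0)=0$ and $\|f\|_*\le2\gamma$, and $f_1$ does not depend on $x_a$. On the support of $\beta_i$, it follows that $|f_i|\le2R\sup|\nabla f_i|$. Also $|\nabla\beta_i|=O(1/R)$. Hence $\|\Gamma\|_*\le c_0\gamma$ for an absolute constant $c_0$. With $\gamma=\varepsilon/(1+c_0)$, both $(\widetilde T,\Sigma)$ and $(\widetilde T',\Sigma)$ are $\varepsilon$-models for every $R$.

**Part (a).** On $\{|x_b|<3R\}$ we have $\widetilde T=\widetilde T'$. On $\{|x_b|>2R\}$ we have $\widetilde T=T$ and $\widetilde T'=T'$. These open sets cover $\mathbb R^d$, and formula (2) is local. By Lemma A.4, the models agree on every set that contains no key.

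**Part (b).** Both maps equal $Ax$ on the ball $\{|x|<R\}$. Both graphs therefore contain every directed edge other than $a\to1$. Since $\partial_a\Gamma_1\equiv0$, we have $\partial_a\widetilde T_1\equiv0$ and $\partial_a\widetilde T'_1\not\equiv0$. The graphs differ in exactly this edge. They share $\Sigma$, whose correlations are at most $\varepsilon$.

**Part (c).** In every experiment, the joint density of either model equals that of the linear model on $\{|x|<R\}$. As $R\to\infty$, these densities and their marginals therefore converge in $L^1$ to those of the linear model.

Suppose one of the identities (9) or (10) held, for either model, along a sequence $R\to\infty$. Passing to a subsequence that converges almost everywhere would give the same identity for the linear model. This contradicts Lemma A.5. Both models are thus dependent for large $R$, and Lemma A.6 completes the proof. ∎

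## B Proof of Proposition 6

In each model, divide $T_i$ by $\sqrt{\Sigma_{ii}}$ so that the noises have unit variance. This changes neither the graph nor the distributions. Let $\Phi$ be the standard normal distribution function.

**A common order.** If $n$ is a sink, the law of $X_{-n}$ under $\mathrm{do}(X_n=t)$ does not depend on $t$.

If $n$ is not a sink, let $j$ be its first child in a topological order. Let $L$ be the set of nodes before $j$ other than $n$. Then $T_L$ is a bijective function of $x_L$ alone. Under the intervention, the conditional distribution function of $X_j$ given $X_L$ is

$$\Phi\Big(\big(T_j(x_L,t,x_j)-\zeta^\top T_L(x_L)\big)/\omega\Big),$$

where $\zeta$ and $\omega>0$ come from the regression of $Z_j$ on $Z_L$. This function depends on $t$.

The two models therefore have the same sinks. Deleting a common sink leaves two acyclic models that still agree on $\emptyset$ and on the singletons. By induction, they share a topological order, say $1,\dots,d$.

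**Equal forward maps.** Suppose $T_i=T'_i$ for all $i<j$. Equating the observational conditional distribution functions of $X_j$ given $X_{<j}$ gives

$$T'_j=\alpha T_j+\sum_{i<j}\theta_iT_i$$

for constants $\alpha>0$ and $\theta_i$.

Fix $i<j$ and take expectations under $\mathrm{do}(X_i=t)$. Every term other than $T_i$ is a centered noise variable in one of the two models. Hence $\theta_i\,\mathbb E\,T_i(X_{<i},t)=0$ for all $t$. The law of $X_{<i}$ does not depend on $t$, so this expectation is strictly increasing in $t$. It follows that $\theta_i=0$. Unit variances then give $\alpha=1$.

By induction, $T=T'$. The two noise covariances both equal the observational covariance of $T(X)$, so the graphs coincide. ∎
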